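# Returning to the Same Subjects under Local Privacy: Exact Limit Experiments and a Strict Gain in the Binary Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local limit experiments of locally private protocols that may query each subject any finite number of times. We assume independent sampling from a finite-dimensional model differentiable at a given base point, Borel messages, and a fixed pure privacy budget for each subject's whole conversation. In the limit, the analyst adaptively chooses a chain of private channels, each refining the last, and observes a Gaussian vector for each increment of Fisher information. The correspondence holds in both directions, in Le Cam distance on compact sets of local alternatives, with no loss in sample size or privacy. It identifies the limiting optimal risk of every bounded-loss local decision problem, and $R$ synchronized visits come within $O(1/R)$ of that risk. A parallel description holds for sequential protocols, in which each subject speaks once.

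Returning to subjects gives no first-order gain for a scalar parameter. It also leaves the usual local asymptotic minimax bound unchanged. Nevertheless, in the two-arm binary trial with private assignment and outcome, it can help at every interior design point and every budget. We construct four local alternatives over which a two-visit protocol has strictly smaller limiting maximum squared error for the treatment effect than every sequential protocol.

## 1 Introduction

This paper determines, to first order, what an analyst can learn by returning to the same subjects under local differential privacy. Subjects hold independent records from a finite-dimensional model that is differentiable at a base point. Each subject may be queried repeatedly, in any adaptive order, provided that the whole conversation meets one fixed pure privacy budget. We find all limits of such protocols under local alternatives at the base point. We then show that a second visit can strictly improve treatment-effect estimation in a randomized binary trial.

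Our starting point is the manuscript cited as [S]. It computes the optimal asymptotic variance $V^*$ for the treatment effect when each subject releases one privatized assignment–outcome record. It finds that adapting the channel from subject to subject gives the same constant as the best single channel, and it leaves repeated releases open. The broader question is which forms of interaction matter, for any regular model, loss and set of local alternatives. Fisher-information bounds do not answer it. They limit how much information is collected, but not how long the analyst can postpone choosing which information to collect.

Theorem 1 gives an exact description. A *refinement plan* is a Gaussian experiment in which the analyst repeatedly replaces a private channel by a finer one and observes the added information. Every fully interactive protocol is asymptotically close to such a plan. Conversely, every plan is realized by querying all subjects together finitely many times. Sequential protocols correspond to *enrollment plans*, which divide the sample among channels. Corollary 1 converts both descriptions into exact limiting risks.

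Theorem 2 identifies two situations in which the descriptions give the same answer. One is any bounded-loss local problem with a scalar parameter. The other is estimation under the usual local asymptotic minimax criterion, where the radius of the local neighborhood tends to infinity. In particular, $V^*$ remains a lower bound under repeated releases.

Theorem 3 shows that the descriptions nevertheless differ in the four-record model of [S], at every interior design point and every positive budget. The estimand is the treatment effect and the loss is squared error. The local alternatives form two pairs at distance of order $D$, and the pairs call for different channels. Not knowing the pair costs a single channel a constant amount of risk. It costs the best sequential protocol order $D^{-2}$, up to a logarithm. It costs a two-visit protocol an amount exponentially small in $D^2$, because the first visit collects a bit that can later be completed to either optimal release.

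Section 2 discusses earlier work and Section 3 defines the model. Sections 4–6 state the results, and Section 7 discusses their scope. Section 8 gives the auxiliary lemmas, and the appendix contains the proofs.

## 2 Related work

The closest efficiency theory is that of Steinberger [2024, Theorems 3.3 and 3.5] and [S, Theorems 1–3]. Steinberger obtains mixed-normal limits along subsequences, under conditions on the conditional information, and solves the scalar estimation problem. The manuscript [S] solves the treatment-contrast problem with a nuisance parameter. Both allow one release per subject. We allow repeated releases and impose no convergence condition on the information, which in the limit may depend on the Gaussian observations themselves.

Lower bounds for fully interactive protocols were developed by Duchi and Rogers [2019] and by Barnes, Chen and Özgür [2020, Section II-A and Appendix E]. Liu, Chang and Hu [2026, Section 5] give a recent application to minimax rates. The factorization of the transcript likelihood over subjects, used in Lemma 1, is standard in this literature. The squared-error assertion in Theorem 2 is also accessible through its Fisher-information methods. The main new results here are the two-sided representation and the strict separation.

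Joseph, Mao, Neel and Roth [2019] first separated full from sequential interaction. They also simulate any protocol sequentially, with an inflation in sample size proportional to its compositionality. Joseph, Mao and Roth [2020] make the separation exponential. Those separations use problems from communication complexity on growing record spaces, and the comparisons disregard constant factors. Theorem 3 concerns a fixed regular model on four records.

Gaussian representations of adaptive experiments are studied by Hirano and Porter [2023] and Adusumilli [2025]. Enrollment plans are their analogue, with channels in place of arms. Refinement plans use the order of Blackwell [1953]. Refining an earlier private answer is related to the gradual release of Koufogiannis, Han and Pappas [2016].

The proofs borrow the complex-product device of McLeish [1974] and Le Cam's coupling of likelihood ratios, as used by Nussbaum [1996]. Staircase channels are due to Kairouz, Oh and Viswanath [2016]. The reassignment argument in Lemma 4 is a simple instance of the ordered-partition principle; see Ghazi, Nasser, Calmon and Issa [2026].

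## 3 Statistical model and private releases

Write $Pf=\int f\,dP$. Vector norms are Euclidean and matrix norms are operator norms. Total variation distance is the largest difference between probabilities of an event.

### 3.1 Data generation

**Assumption 1 (Independent subjects).** The records $X_1,\dots,X_n$ take values in a measurable space $\mathcal X$. They are independent with common law $P_\theta$, where $\theta$ ranges over an open subset of $\mathbb R^d$.

**Assumption 2 (Differentiability).** Fix $\theta_0$ and put $P_0=P_{\theta_0}$. There is a $P_0$-integrable score $s:\mathcal X\to\mathbb R^d$ such that the signed measure
$$P_{\theta_0+u}-P_0-(u^\top s)P_0$$
has total variation norm $o(|u|)$. No nonzero $u$ satisfies $u^\top s=0$ almost surely.

Differentiability in quadratic mean with nonsingular information implies Assumption 2. The assumption gives $P_0s=0$. Local alternatives are $\theta_0+h/\sqrt n$, with $h$ in a compact set $H$. We call $h=0$ the null.

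The *binary trial* has assignment–outcome records $x_0=(0,0)$, $x_1=(0,1)$, $x_2=(1,0)$ and $x_3=(1,1)$. Their probabilities are
$$(\pi_0,\pi_1,\pi_2,\pi_3)=\big(q(1-\mu_0),\,q\mu_0,\,p(1-\mu_1),\,p\mu_1\big).$$
Here $p=1-q\in(0,1)$ is known and $\theta=(\mu_0,\mu_1)^\top\in(0,1)^2$. The treatment effect is $c^\top\theta$, where $c=(-1,1)^\top$.

### 3.2 Private releases

**Assumption 3 (Fixed budget).** The privacy parameter $\varepsilon\in(0,\infty)$ does not depend on $n$.

**Definition 1 (Interactive protocols).** A protocol has finitely many stages $t=1,\dots,T$, with no restriction on $T$. At each stage, the history measurably selects a speaker, who is a subject or the analyst. The message lies in a standard Borel space. It has a positive, jointly measurable density $q_t(z\mid x,z_{<t})$ with respect to a probability kernel $\nu_t(dz\mid z_{<t})$. Here $x$ is the speaker's record, and $q_t\equiv1$ for the analyst.

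Let $\ell_{i,t}(x)$ be the product of the densities of subject $i$'s messages through stage $t$, normalized so that $P_0\ell_{i,t}=1$. A *fully interactive private protocol* satisfies
$$\ell_{i,t}(x)\le e^\varepsilon\ell_{i,t}(x')\tag{1}$$
for all $i,t,x,x'$ and all histories. It is *sequential* if no subject speaks twice.

On a finite record space, (1) is the density form of $\varepsilon$-differential privacy for the whole transcript. The budgets of individual messages need not sum to $\varepsilon$. Private random memory is covered by conditioning each message on the record and the history.

### 3.3 Output information and comparison of experiments

A *channel* will mean an $\varepsilon$-private kernel $Q$ that has finitely many outputs and reads the record through a finite measurable partition. Put
$$M(f)=P_0(fs),\qquad a=e^\varepsilon P_0|s|,\qquad I(Q)=\sum_z\frac{M(Q(z\mid\cdot))\,M(Q(z\mid\cdot))^\top}{P_0Q(z\mid\cdot)},$$
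omitting outputs of probability zero. Privacy gives $|M(\ell_{i,t})|\le a$ and $\operatorname{tr}I(Q)\le a^2$.

A lottery among channels, with its outcome announced, averages their information matrices. Randomized response on a sufficiently fine partition has nonsingular information. Fix such a channel $Q^\circ$, with information $I^\circ$.

In the binary trial, let $\kappa=e^\varepsilon-1$ and $b_S=1+\kappa\mathbf 1_S$ for nonempty proper subsets $S\subset\mathcal X$. The staircase channels are
$$Q_\alpha(S\mid x)=\alpha_Sb_S(x),\qquad \alpha\in\mathcal A=\Big\{\alpha\ge0:\sum_S\alpha_Sb_S=1\Big\}.$$
We use two facts from [S, Lemma 1 and Theorem 1]. Every channel satisfies $I(Q)\preceq I(Q_\alpha)$ for some $\alpha\in\mathcal A$. Every channel with nonsingular information satisfies $c^\top I(Q)^{-1}c\ge V^*$, where $V^*$ is the smallest stationary contrast variance.

For experiments $\mathcal E=(E_h)_{h\in H}$ and $\mathcal F=(F_h)_{h\in H}$, the deficiency is
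$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_{h\in H}\operatorname{TV}(KE_h,F_h),$$
where $K$ ranges over Markov kernels. The Le Cam distance $\bar\delta$ is the larger of the two deficiencies. We identify a protocol with its transcript laws under the local alternatives.

## 4 Exact limit experiments and finite-round reduction

### 4.1 Refinement and enrollment plans

**Definition 2 (Plans).** A plan has finitely many rounds, a fixed finite partition of $\mathcal X$, a finite alphabet $\mathsf A$, and a uniform random seed $U$. In round $r$, it makes a choice that depends measurably on $(U,Y_1,\dots,Y_{r-1})$. The choice determines a matrix $\Gamma_r\succeq0$. The plan then observes, conditionally on the past,
$$Y_r\sim N(\Gamma_rh,\Gamma_r).$$

- **(Refinement.)** The plan chooses a channel $Q_r$ with outputs in $\mathsf A^r$, whose first $r-1$ symbols have kernel $Q_{r-1}$. It starts from the trivial channel, and $\Gamma_r=I(Q_r)-I(Q_{r-1})$.
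- **(Enrollment.)** The plan chooses a channel $Q^r$ with outputs in $\mathsf A$ and a share $t_r\ge0$, subject to $\sum_rt_r\le1$. Here $\Gamma_r=t_rI(Q^r)$.

An enrollment plan is a special refinement plan, in which a lottery decides the round when a subject speaks.

For a plan $\mathcal D$, put $S^{\mathcal D}=\sum_rY_r$ and $I^{\mathcal D}=\sum_r\Gamma_r$. The matrix $I^{\mathcal D}$ is the information of the final channel. The likelihood ratio is
$$L_h^{\mathcal D}=\exp\big(h^\top S^{\mathcal D}-\tfrac12h^\top I^{\mathcal D}h\big).\tag{2}$$
Since $(L_h^{\mathcal D})^2=L_{2h}^{\mathcal D}\exp(h^\top I^{\mathcal D}h)$, and by Pinsker's inequality,
$$\mathbb E_0(L_h^{\mathcal D})^2\le e^{a^2|h|^2},\qquad \operatorname{TV}(\mathcal D_h,\mathcal D_{h'})\le\tfrac a2|h-h'|.\tag{3}$$

For an example in the binary trial, first report whether assignment and outcome agree, truthfully with probability $(e^\varepsilon+1)/(e^\varepsilon+3)$. This bit is a post-processing of binary randomized response on agreement. It is also a post-processing of four-category randomized response. After seeing all the bits, the analyst can complete the whole cohort's releases to either channel.

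### 4.2 Representation and attainment

**Theorem 1 (Limit experiments).** Suppose Assumptions 1–3 hold and $H$ is compact. There is a constant $C$, depending only on the model, $\varepsilon$ and $H$, with the following properties.

**(a) Representation.** For every $R\ge1$ there are a finite partition and a finite alphabet such that the following holds for all large $n$. Every fully interactive private protocol $\Pi$ with $n$ subjects has an $R$-round refinement plan $\mathcal D$, on that partition and alphabet, with
$$\delta(\mathcal D,\Pi)\le C/R,\qquad\delta(\Pi,\mathcal D)\le C/\sqrt R.$$
If $\Pi$ is sequential, $\mathcal D$ can be taken to be an enrollment plan.

**(b) Attainment.** Every $R$-round refinement plan $\mathcal D$ has private protocols $\Pi_n$, with $n$ subjects who each speak $R$ times, such that $\bar\delta(\Pi_n,\mathcal D)\to0$. For enrollment plans, the protocols can be taken sequential. Convergence is uniform over plans with a given partition, alphabet and number of rounds.

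Thus the limits of fully interactive protocols are exactly the $\bar\delta$-limits of refinement plans. The limits of sequential protocols are exactly the $\bar\delta$-limits of enrollment plans.

The two parts also compress interaction. Up to deficiency $C/R+o(1)$, any protocol can be replaced by one with the same sample size and budget, $R$ synchronized visits, and messages of bounded length.

Fix a measurable loss with values in $[0,1]$, on a standard Borel action space. Let $\mathsf R_n^{\rm full}$ and $\mathsf R_n^{\rm seq}$ be the minimax risks over $H$, optimized over the corresponding protocols and over randomized decision rules. Let $\mathsf R^{\rm full}$ and $\mathsf R^{\rm seq}$ be the same infima over refinement plans and enrollment plans. A subscript $[R]$ restricts plans to $R$ rounds. The value $\mathsf R^{\rm stat}=\mathsf R^{\rm full}_{[1]}$ describes one channel used for everyone.

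**Corollary 1 (Exact risks).** Under the hypotheses of Theorem 1, for $\star\in\{{\rm full},{\rm seq}\}$,
$$\lim_{n\to\infty}\mathsf R_n^\star=\mathsf R^\star,\qquad 0\le\mathsf R^\star_{[R]}-\mathsf R^\star\le C/R.$$
The same holds for Bayes risks under any prior on $H$.

## 5 Efficiency bounds under repeated releases

Call $\psi\ge0$ *bowl-shaped* if its sublevel sets are convex and symmetric about zero. Let $Z\sim N(0,\mathrm{Id}_d)$.

**Theorem 2 (When one channel suffices).** Suppose Assumptions 1–3 hold.

**(a)** If $d=1$, then $\mathsf R^{\rm full}=\mathsf R^{\rm seq}=\mathsf R^{\rm stat}$ for every compact $H$ and bounded loss.

**(b)** For any $d$, consider estimating $Ah$ under a bounded, measurable, bowl-shaped loss $\psi$ of the error. Then
$$\sup_{K>0}\ \lim_{n\to\infty}\mathsf R_n^{\rm full}\big(\{|h|\le K\}\big)=\inf_{Q:\,I(Q)\succ0}\mathbb E\,\psi\big(AI(Q)^{-1/2}Z\big).$$

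**(c)** In the binary trial, every sequence of fully interactive private protocols and estimators satisfies
$$\sup_{K>0}\ \liminf_{n\to\infty}\ \sup_{|h|\le K}\ n\,\mathbb E_h\big(\hat\tau_n-c^\top(\theta_0+h/\sqrt n)\big)^2\ge V^*.$$

The efficient procedure of [S, Theorem 2] therefore remains optimal, by its own criterion, when repeated releases are allowed.

## 6 Strict gain from a second visit

Consider estimating $c^\top h$ under squared error over a finite set of local alternatives. Estimates can be clipped to the range of the target, so Corollary 1 applies after rescaling the loss.

**Theorem 3 (Strict hierarchy in the binary trial).** Fix any $p\in(0,1)$, $\theta_0\in(0,1)^2$ and $\varepsilon>0$. There are vectors $v_1,v_2,w\in\mathbb R^2$ and constants $r_*,c_0,C,D_0>0$ with the following property. For $D\ge D_0$, the minimax squared-error risks over
$$H_D=\{-Dw\pm v_1,\ \ Dw\pm v_2\}$$
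satisfy
$$
\begin{aligned}
r_*&\le\mathsf R^{\rm full}\le\mathsf R^{\rm full}_{[2]}\le r_*+Ce^{-c_0D^2},\\
r_*+c_0D^{-2}&\le\mathsf R^{\rm seq}\le r_*+CD^{-2}\log D,\\
r_*+c_0&\le\mathsf R^{\rm stat}.
\end{aligned}
$$

Consequently, for each sufficiently large $D$ there is $\zeta>0$ such that the following holds at the alternatives $\theta_0+H_D/\sqrt n$. Some sequence of two-visit protocols with $n$ subjects has strictly smaller limiting maximum risk than every sequence of sequential protocols with $\lfloor(1+\zeta)n\rfloor$ subjects.

The constant $r_*$ is the risk of an analyst who is told which pair contains the parameter. By Theorem 2(a), no such separation is possible without the second parameter.

The five-output optimum in [S, Theorem 5] suggests the mechanism. Its active rays span $\mathbb R^4$, so every sufficiently weak binary query is a post-processing of it. That release can be started without committing to it. Lemma 4 shows that some pair of incompatible optimal channels shares a start at every design point.

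## 7 Discussion, extensions, and limitations

The sequential limit depends on the model only through its set of attainable information matrices. The fully interactive description also records which channels refine which. In a sequential protocol, a subject who receives the wrong channel is spent. With repeated visits, an answer already collected may be completed in several ways.

### 7.1 Limitations and future work

The theory is local, and the attaining protocols may depend on $\theta_0$ and on the decision problem. The dimension and budget are fixed, privacy is pure, and messages are Borel. Corollary 1 expresses the risk as an optimization, which we do not solve in general.

The set in Theorem 3 is built for the separation. The gain is a positive fraction of the sample size, but we give no numerical value for it, and it may be small. We do not classify the multiparameter models in which revisiting helps. We also leave open whether a third visit helps in the binary trial.

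## 8 Proofs and verification note

### 8.1 Likelihood martingales and couplings

For a protocol, define
$$S_t=\frac1{\sqrt n}\sum_iM(\ell_{i,t}),\qquad \hat I_t=\frac1n\sum_iM(\ell_{i,t})M(\ell_{i,t})^\top.$$

**Lemma 1 (Transcript likelihood).** Under the null, $\prod_i\mu_i(\ell_{i,t})$ is a bounded martingale for any finite complex measures $\mu_i$. In particular, integrals of $\ell_{i,t}$ are martingales, and those of distinct subjects are orthogonal. The transcript likelihood ratio satisfies
$$\log L_h^\Pi=h^\top S_T-\tfrac12h^\top\hat I_Th+o_P(1),$$
uniformly over protocols and $h\in H$.

**Lemma 2 (Likelihood coupling).** Let the null observations of two experiments on standard Borel spaces be defined jointly, with positive mean-one likelihood ratios $L_h$ and $L'_h$. Suppose that, for all $h\in H$,
$$\mathbb E(L_h')^2\le K,\qquad\mathbb P(|\log L_h-\log L_h'|>\zeta)\le\zeta.$$
Then the Le Cam distance is at most $\zeta+\sqrt{K\zeta}$.

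**Lemma 3 (Smoothing).** Let $V_k$ and $V_k'$ be random vectors, with $(V'_k)$ tight. Suppose their characteristic functions are bounded in modulus by one integrable function and differ by $o(1)$ pointwise. Then the total variation distance between their laws tends to zero.

We also use the maximal coupling of densities $f'$ and $f$. Given a draw $y$ from $f'$, keep it with probability $\min\{1,f(y)/f'(y)\}$. Otherwise redraw from the density proportional to $(f-f')_+$. The result has density exactly $f$, and the construction is measurable in any conditioning variables.

### 8.2 Optimal channels with a common start

In the binary trial, put $J(v)=\sup_Qv^\top I(Q)v$.

**Lemma 4 (Common start).** At every interior design point and every $\varepsilon>0$, there are vectors $v_1,v_2$ with $c^\top v_j\ne0$, channels $Q^{(0)},Q^{(1)},Q^{(2)}$, and $g>0$ with the following properties. Write $\phi_j(Q)=J(v_j)-v_j^\top I(Q)v_j$.

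- **(Optimality.)** $\phi_j(Q^{(j)})=0$ for $j=1,2$.
- **(Incompatibility.)** $\phi_1(Q)+\phi_2(Q)\ge g$ for every channel $Q$.
- **(Common start.)** $I(Q^{(0)})\ne0$, and $Q^{(0)}$ is a post-processing of both $Q^{(1)}$ and $Q^{(2)}$.

### 8.3 Verification note

The proofs have not been machine-checked. Besides the two facts from [S] in Section 3.3, they use standard probability and Anderson's lemma [van der Vaart, 1998, Lemma 8.5]. That lemma says that shifting a centered Gaussian vector cannot decrease its expected bowl-shaped loss.

# Appendices

## A Proofs of the main results

### Proof of Theorem 1

Probabilities are computed under the null. Steps 1–8 prove (a). The plan simulates the protocol in short blocks, using a small reserve of Gaussian information. After each block, it refines its channel to restore the reserve. Steps 9 and 10 prove (b).

**1. Blocks.** Let $\lambda^\circ$ be the least eigenvalue of $I^\circ$, and put
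$$m=R-1,\qquad\gamma=\frac{65a^2}{\lambda^\circ m},\qquad\rho=(1-\gamma)^3,\qquad B=\frac{\gamma I^\circ}{\rho}.$$
By enlarging $C$, we may assume that $R$ is large enough for $\gamma<1/2$. Then $\rho\ge1/8$, and the least eigenvalue $\beta$ of $B$ is at least $65a^2/m$.

Set $\sigma_0=0$. For $1\le r\le m$, let $\sigma_r$ be the first stage $t>\sigma_{r-1}$ at which $\|\hat I_t-\hat I_{\sigma_{r-1}}\|\ge\beta/4$, or $T$ if there is none. Write $\Delta_r$ for an increment over block $r$. One stage changes only one subject's term, so
$$\|\Delta_r\hat I\|\le\beta/4+a^2/n.\tag{4}$$

**2. Groups.** Let $\eta>0$ be small. We choose it after $R$ and before $n$. Take a finite partition of $\mathcal X$ into cells of positive probability such that $P_0|s-\bar s|\le\eta$, where a bar denotes averaging over cells under $P_0$. The plan uses the common refinement of this partition and that of $Q^\circ$.

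Each $\bar\ell_{i,t}$ lies in the polytope $\mathcal L$ of cellwise constant functions that have mean one and satisfy (1). Moreover,
$$|M(\bar\ell_{i,t})-M(\ell_{i,t})|=\big|P_0\big(\ell_{i,t}(\bar s-s)\big)\big|\le e^\varepsilon\eta.$$
Divide $\mathcal L$ into $N$ Borel pieces of diameter at most $\eta$ in the supremum norm.

Two subjects belong to the same *level-$r$ group* if their vectors $\bar\ell$ lie in the same piece at each of the times $\sigma_1,\dots,\sigma_r$. At level zero, all subjects form one group. For a level-$(r-1)$ group $G$, put
$$e_G=\sum_{i\in G}\Delta_r\bar\ell_i.$$
The group is known at time $\sigma_{r-1}$. By Lemma 1, each coordinate of $e_G$ has conditional second moment at most $e^{2\varepsilon}n$.

Call block $r$ *regular* if $\|e_G\|_\infty\le n^{2/3}$ for all these groups. By Chebyshev's inequality, this has conditional probability $1-O(n^{-1/3})$, uniformly over histories and protocols. Let $E_r$ be the event that the first $r$ blocks are regular.

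**3. An exact chain of channels.** We construct partitions $\mathcal T_r$ of the subjects and attach a function $\lambda_G$ to each member. Start with one member and $\lambda_G=1$. Outside $E_r$, make no change at step $r$. On $E_r$, split each $G\in\mathcal T_{r-1}$ with $|G|\ge n^{3/4}$ into its level-$r$ groups $G'$, and put
$$\lambda_{G'}=\lambda_G+\operatorname{avg}_{i\in G'}\bar\ell_{i,\sigma_r}-\operatorname{avg}_{i\in G}\bar\ell_{i,\sigma_r}.$$
Smaller members are never changed again. Hence each member that is split is a level-$(r-1)$ group. We have $P_0\lambda_{G'}=1$ and
$$\sum_{G'\subset G}|G'|\lambda_{G'}=|G|\lambda_G.\tag{5}$$
Also,
$$\lambda_{G'}-\operatorname{avg}_{G'}\bar\ell_{i,\sigma_r}=\lambda_G-\operatorname{avg}_G\bar\ell_{i,\sigma_{r-1}}-e_G/|G|.$$
By induction, the left side has supremum norm at most $mn^{-1/12}$. Every $\lambda_G$ is therefore within that distance of the convex set $\mathcal L$.

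For $0\le r\le m$, define $Q_r$ by an announced lottery. With probability $\gamma$, apply $Q^\circ$. Otherwise release $G\in\mathcal T_r$ with probability
$$\frac{|G|}n\big(\gamma+(1-\gamma)\lambda_G(x)\big).$$
By (5), these probabilities sum to one and $Q_r$ refines $Q_{r-1}$. They are positive and $\varepsilon$-private once
$$(1+e^\varepsilon)mn^{-1/12}\le\gamma(e^\varepsilon-1).$$
Encode each group by its sequence of pieces, padded with blanks. The alphabet then does not depend on $n$ or on the protocol. Finally,
$$I(Q_r)=\rho(B+J_r),\qquad J_r=\sum_{G\in\mathcal T_r}\frac{|G|}nM(\lambda_G)M(\lambda_G)^\top.$$
Here $J_0=0$ and $\operatorname{tr}J_m\le8a^2$. Jensen's inequality and (5) give $\Delta_rJ=J_r-J_{r-1}\succeq0$.

**4. Matching the information.** Work on $E_r$. Members that were left unsplit contain at most a fraction $N^mn^{-1/4}$ of the subjects. Every other subject $i$ belongs to a member $G$ with
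$$\|\lambda_G-\bar\ell_{i,\sigma_r}\|_\infty\le\eta+mn^{-1/12}.$$
For large $n$, it follows that
$$\|J_r-\hat I_{\sigma_r}\|\le C_1\eta\quad\text{on }E_r,\tag{6}$$
where $C_1$ depends only on $a$ and $\varepsilon$.

Require $2C_1\eta\le\beta/8$. For large $n$, (4) and (6) give $\Delta_rJ\preceq B/2$ on $E_r$. Outside $E_r$, the increment is zero.

On $E_m$, we also have $\sigma_m=T$. Otherwise every block would reach its threshold, and (6) would give $\operatorname{tr}\Delta_rJ\ge\beta/8$ for all $r$. This would imply $\operatorname{tr}J_m\ge65a^2/8$, a contradiction.

**5. Padded increments.** Given the transcript through block $r$, let $\xi_r\sim N(0,B-\Delta_rJ)$, and put $V_r=\Delta_rS+\xi_r$.

For $u\in\mathbb R^d$, Lemma 1 shows that
$$\prod_i\Big(1+\frac{\mathrm i\,u^\top M(\ell_{i,t})}{\sqrt n}\Big)=\exp\Big(\mathrm i\,u^\top S_t+\tfrac12u^\top\hat I_tu+O(n^{-1/2})\Big)$$
is a martingale. For fixed $u$, the remainder has a deterministic bound. Optional stopping gives
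$$\mathbb E\big[\exp\big(\mathrm i\,u^\top\Delta_rS+\tfrac12u^\top(\Delta_r\hat I)u\big)\,\big|\,\text{past blocks}\big]=1+o(1).$$

On histories in $E_{r-1}$, Step 2 and (6) allow us to replace $\Delta_r\hat I$ by $\Delta_rJ$, with error $O(\eta)+o(1)$. The conditional characteristic function of $V_r$ is therefore
$$e^{-u^\top Bu/2}\big(1+O(\eta)+o(1)\big).$$
Its modulus is at most $e^{-u^\top Bu/4}$, because $B-\Delta_rJ\succeq B/2$.

Apply Lemma 3 along arbitrary sequences of protocols and histories. The conditional law of $V_r$ approaches $N(0,B)$ in total variation as $n\to\infty$ and then $\eta\to0$. The convergence is uniform over protocols and histories in $E_{r-1}$.

**6. The plan.** Number its rounds $0,\dots,m$. In round zero it chooses $Q_0$ and sets $W_0=Y_0/\sqrt\rho\sim N(0,B)$. In round $r\ge1$, it acts as follows.

- It applies the maximal coupling to $W_{r-1}$, obtaining $V_r$ with the conditional law of Step 5 given the simulated past blocks.
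- It draws block $r$ and $\xi_r$ from their conditional law given $V_r$ and those past blocks.
- It chooses the channel $Q_r$ of Step 3 and observes $Y_r$.
- It sets $W_r=\xi_r+Y_r/\sqrt\rho$.

All spaces are standard Borel, so these draws can be generated from the seed. The channel $Q_r$ is chosen before $Y_r$ is observed. Thus we have defined a refinement plan $\mathcal D$.

We claim that the first $r$ simulated blocks have exactly their null law, and that $W_r\sim N(0,B)$ is independent of them. This holds for $r=0$. If it holds for $r-1$, the first two operations give block $r$ and $\xi_r$ their correct conditional law. Given the first $r$ blocks, $\xi_r$ and $Y_r/\sqrt\rho$ are independent centered Gaussians. Their covariances are $B-\Delta_rJ$ and $\Delta_rJ$, which proves the claim.

If $\sigma_m<T$, complete the simulated transcript under its null law, independently of $W_m$.

**7. Comparing likelihoods.** Consider the event that $E_m$ holds and $V_r=W_{r-1}$ for all $r$. Its probability tends to one as $n\to\infty$ and then $\eta\to0$. On this event,
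$$\frac1{\sqrt\rho}\sum_{r=0}^mY_r=W_m+\sum_{r=1}^m(W_{r-1}-\xi_r)=W_m+S_T.$$
Hence
$$\log L^{\mathcal D}_{h/\sqrt\rho}=\big(h^\top S_T-\tfrac12h^\top J_mh\big)+\big(h^\top W_m-\tfrac12h^\top Bh\big).$$

Let $\Pi^+$ consist of the protocol and an independent $N(Bh,B)$ observation. The simulated transcript and $W_m$ have its null law. By Lemma 1 and (6), the last display differs from its log-likelihood ratio by $O(\eta)+o_P(1)$.

Now apply Lemma 2 and (3). We can fix $\eta$, depending on $R$, so that for large $n$ the distance between $\Pi^+$ and $(\mathcal D_{h/\sqrt\rho})_{h\in H}$ is at most $1/R$.

Replacing $h/\sqrt\rho$ by $h$ costs $O(\gamma)$, by (3). Discarding the extra observation in $\Pi^+$ gives $\delta(\mathcal D,\Pi)\le C/R$. In the other direction, appending an $N(0,B)$ draw to $\Pi$ reproduces $\Pi^+$ with error at most $\frac12\sqrt{h^\top Bh}=O(\sqrt\gamma)$. Thus $\delta(\Pi,\mathcal D)\le C/\sqrt R$.

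**8. Sequential protocols.** Only the groups and channels change. Let $G_r$ be the set of subjects who speak in block $r$. They have not spoken before, so
$$\sum_{i\in G_r}(\bar\ell_{i,\sigma_r}-1)=\sum_{i=1}^n\Delta_r\bar\ell_i.$$
Call the block regular if this sum has supremum norm at most $n^{2/3}$. The probability bound in Step 2 still applies.

Give share $\gamma$ to $Q^\circ$ in round zero. On $E_r$, if $|G_r|\ge n^{3/4}$, divide $G_r$ into sets $G'$ according to the pieces of $\mathcal L$. Put
$$\lambda_{G'}=1+\operatorname{avg}_{G'}\bar\ell_{i,\sigma_r}-\operatorname{avg}_{G_r}\bar\ell_{i,\sigma_r}.$$
Give share $(1-\gamma)|G_r|/n$ to the channel that releases $G'$ with probability
$$\frac{|G'|}{|G_r|}\big(\gamma+(1-\gamma)\lambda_{G'}(x)\big).$$
In every other case, use share zero.

These channels are private as in Step 3, and the shares sum to at most one. Write the cumulative information as $\rho(B+J_r)$. On $E_r$, at most $mn^{3/4}$ speakers have been omitted, and silent subjects contribute nothing to $\hat I$. Hence (6) holds, and the rest of Steps 4–7 applies.

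**9. Implementing a plan.** Fix a refinement plan. The analyst publishes $U$ and will publish a vector $\tilde Y_r$ after each round. In round $r$, let $Q_r$ be the plan's choice at $(U,\tilde Y_1,\dots,\tilde Y_{r-1})$. A subject with record $x$ and earlier symbols $z$ sends $y$ with probability
$$Q_r(zy\mid x)/Q_{r-1}(z\mid x).$$
Along every transcript, these factors telescope to a column of a private channel. Thus (1) holds.

Let $f_r(z)$ be the fraction of subjects whose first $r$ symbols are $z$, and put $p_r(z)=P_0Q_r(z\mid\cdot)$. Given the past, the new symbols are independent, with probabilities $p_r(zy)/p_{r-1}(z)$. Induction gives
$$\|f_r(z)-p_r(z)\|_{L^2}\le r/\sqrt n.$$
Consequently, $\hat I$ differs from $I(Q_r)$ by $O_P(n^{-1/2})$ after round $r$.

The increment $\Delta_rS$ over that round is conditionally a sum of independent centered vectors of norm at most $2a/\sqrt n$. Its covariance has the form $\sum_zf_{r-1}(z)C_z$, where $\|C_z\|\le a^2$ and $\sum_zp_{r-1}(z)C_z=\Gamma_r$. Its conditional characteristic function therefore differs from that of $N(0,\Gamma_r)$ by $o_P(1)$.

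For an enrollment plan, instead apply $Q^r$ to $\lfloor t_rn\rfloor$ new subjects. The same conclusions hold, with $\sum_{j\le r}\Gamma_j$ in place of $I(Q_r)$.

**10. Producing the Gaussian observations.** Fix $\eta>0$. The analyst forms $\Delta_rS+\eta Z_r$, where $Z_r$ is standard normal. The maximal coupling converts this into a vector with conditional law exactly $N(0,\Gamma_r+\eta^2\mathrm{Id})$. By Lemma 3, the value changes with probability $o(1)$.

Using the Gaussian conditional law, the analyst splits the result as $\tilde Y_r+\eta Z_r'$. Given the past, $\tilde Y_r\sim N(0,\Gamma_r)$ and $Z_r'$ is standard normal. Thus $(U,\tilde Y_1,\dots,\tilde Y_R)$ has exactly the plan's null law. With probability $1-o(1)$,
$$|\tilde Y_r-\Delta_rS|\le\eta(|Z_r|+|Z_r'|)\quad\text{for all }r.$$

Let $\eta\to0$ sufficiently slowly. Then $(S_T,\hat I_T)-(S^{\mathcal D},I^{\mathcal D})\to0$ in probability. Lemmas 1 and 2 give $\bar\delta(\Pi_n,\mathcal D)\to0$. The estimates depend on the plan only through its alphabet and number of rounds. ∎

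### Proof of Corollary 1

A kernel with total variation error $\zeta$ transfers any decision rule while changing its risk by at most $\zeta$. Theorem 1(a) therefore gives
$$\mathsf R^\star_{[R]}\le\liminf_n\mathsf R_n^\star+C/R.$$
Theorem 1(b) gives $\limsup_n\mathsf R_n^\star\le\mathsf R^\star$. Since $\mathsf R^\star\le\mathsf R^\star_{[R]}$, both assertions follow. The argument is the same for Bayes risks. ∎

### Proof of Theorem 2

**1. Scalar parameter.** Let $J=\sup_QI(Q)$. Append to any plan an observation with conditional law $N((J-I^{\mathcal D})h,\,J-I^{\mathcal D})$. The enlarged experiment has likelihood ratio $\exp(hS'-h^2J/2)$, where $S'$ is the sum of all observations.

This ratio has null mean one for every real $h$, so $S'\sim N(0,J)$ under the null. The enlarged experiment is therefore equivalent to observing $N(Jh,J)$. One-round plans with $I(Q)\to J$ approach that experiment. This proves (a).

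**2. Bowl-shaped loss.** Denote the right side of (b) by $e_*$. A one-round plan with estimator $AI(Q)^{-1}Y_1$ has constant risk, which gives the upper bound.

For the lower bound, take any plan and the prior $N(0,(\gamma I^\circ)^{-1})$, where $\gamma>0$. By (2), the posterior is Gaussian with precision
$$\gamma I^\circ+I^{\mathcal D}=(1+\gamma)I(Q').$$
Here $Q'$ is a lottery between $Q^\circ$ and the final channel. Anderson's lemma bounds the Bayes risk below by
$$e_*-\|\psi\|_\infty\operatorname{TV}\big(Z,\,Z/\sqrt{1+\gamma}\big).$$
Restricting to $|h|\le K$ loses at most $\|\psi\|_\infty$ times the prior probability of $|h|>K$. These bounds are uniform over plans. Apply Corollary 1, let $K\to\infty$, and then let $\gamma\to0$.

**3. The trial.** Apply (b) with $A=c^\top$ and $\psi(u)=\min\{u^2,b\}$. Since $c^\top I(Q)^{-1}c\ge V^*$, the left side of (c) is at least $\mathbb E\min\{V^*Z_1^2,b\}$. Let $b\to\infty$. ∎

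### Proof of Theorem 3

Constants in this proof do not depend on $D$.

**1. The alternatives.** Take the objects in Lemma 4. Let $\xi$ be a uniform sign and $Z$ an independent standard normal scalar. Put
$$\Psi(x)=\mathbb E\big(\xi-\tanh(\xi x+\sqrt xZ)\big)^2.$$
This is the Bayes risk for estimating $\xi$ from $N(\xi x,x)$. The Bayes rule has the same risk at both signs. The function $\Psi$ is positive and continuous, and it is smooth on $(0,\infty)$.

The quantity $(c^\top v)^2\Psi(J(v))$ tends continuously to zero as $v$ is scaled toward zero. We may therefore rescale $v_1$ and $v_2$ so that
$$(c^\top v_1)^2\Psi(J(v_1))=(c^\top v_2)^2\Psi(J(v_2))=:r_*>0.$$
Lemma 4 remains true, with a new $g$. Choose $w$ with $w^\top I(Q^{(0)})w>0$, and put $m_j=(-1)^jDw$. For any plan, let $\mathbb P_j$ be the law under $h=m_j+\xi v_j$.

**2. Two visits.** Choose $Q^{(0)}$ in the first round. Set $\hat\jmath=2$ if $w^\top Y_1>0$, and $\hat\jmath=1$ otherwise. Under $m_j\pm v_j$, the variable $w^\top Y_1$ has fixed variance and mean $(-1)^jD\,w^\top I(Q^{(0)})w+O(1)$. Hence $\hat\jmath\ne j$ with probability at most $e^{-c_1D^2}$ for large $D$.

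In the second round, refine to the joint channel consisting of $Q^{(\hat\jmath)}$ and its post-processing $Q^{(0)}$. This channel is private and has information $I(Q^{(\hat\jmath)})$. When $\hat\jmath=j$, report
$$c^\top m_j+(c^\top v_j)\tanh\Big(v_j^\top\big(Y_1+Y_2-I(Q^{(j)})m_j\big)\Big).$$

The procedure that always uses index $j$ has risk exactly $r_*$ at both points $m_j\pm v_j$. Ours agrees with it whenever $\hat\jmath=j$, and its loss is always $O(D^2)$. This proves the upper bound on $\mathsf R^{\rm full}_{[2]}$.

**3. A sequential upper bound.** Give share $t$ to $Q^{(0)}$ and select $\hat\jmath$ by the same rule. Give the remaining share to $Q^{(\hat\jmath)}$, and use the corresponding two-point Bayes rule on the second observation alone. The risk at $m_j\pm v_j$ is at most
$$(c^\top v_j)^2\Psi\big((1-t)J(v_j)\big)+CD^2e^{-c_1tD^2}.$$
Taking $t=4c_1^{-1}D^{-2}\log D$ gives the stated bound.

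**4. Lost information increases risk.** Fix $j$, a plan and an estimator. We show that the risk under $\mathbb P_j$ is at least $r_*$. We also show, for a constant $c_2>0$ and every $u>0$, that
$$\mathbb P_j\big(J(v_j)-v_j^\top I^{\mathcal D}v_j\ge u\big)\ge\tfrac14\quad\Longrightarrow\quad\text{risk}\ge r_*+c_2u.\tag{7}$$

Put
$$x=J(v_j),\qquad\vartheta=v_j^\top I^{\mathcal D}v_j\le x,\qquad\Lambda=v_j^\top(S^{\mathcal D}-I^{\mathcal D}m_j).$$
By (2), the posterior mean of $\xi$ is $\tanh\Lambda$. Given $\xi$, the variable $\Lambda-\xi\vartheta$ is a sum of conditionally centered Gaussians whose conditional variances total $\vartheta$.

Append one further observation, so that $\Lambda$ becomes
$$\Lambda'=\Lambda+\xi(x-\vartheta)+\sqrt{x-\vartheta}\,Z.$$
The conditional variances now total the constant $x$. The exponential martingale identity gives $\Lambda'\sim N(\xi x,x)$ given $\xi$. The new posterior mean is $\tanh\Lambda'$. Therefore
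$$\mathbb E_j(\xi-\tanh\Lambda)^2=\Psi(x)+\mathbb E_j(\tanh\Lambda'-\tanh\Lambda)^2.\tag{8}$$
Multiplying by $(c^\top v_j)^2$ gives the lower bound $r_*$.

Let $K=8(x+\sqrt x)$. Markov's inequality gives $\mathbb P_j(|\Lambda|>K)\le1/8$. Under the hypothesis of (7), the event $\{|\Lambda|\le K,\ x-\vartheta\ge u\}$ therefore has probability at least $1/8$. It is independent of the event $\{1\le\xi Z\le2\}$. On their intersection,
$$|\tanh\Lambda'-\tanh\Lambda|\ge\sqrt u\,\operatorname{sech}^2(K+x+2\sqrt x).$$
Substitution in (8) proves (7).

**5. One round.** In a one-round plan, the channel has the same law under $\mathbb P_1$ and $\mathbb P_2$. Since $\phi_1+\phi_2\ge g$, some $j$ has $\phi_j\ge g/2$ with probability at least $1/2$. By (7), $\mathsf R^{\rm stat}\ge r_*+c_2g/2$.

**6. Enrollment plans.** Give any unused share to the trivial channel. Then
$$J(v_j)-v_j^\top I^{\mathcal D}v_j=\sum_rt_r\phi_j(Q^r),$$
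and every summand is nonnegative.

Put $t=(a\operatorname{diam}H_D)^{-2}$, which is of order $D^{-2}$. A round can be split into two rounds with the same channel, since their observations sum to the original observation. We may thus assume that the cumulative share equals $t$ at the end of some round.

Let $A_j$ be the part of the displayed sum accumulated by then. These variables are functions of the plan stopped at share $t$, and $A_1+A_2\ge gt$. The stopped plan has information of trace at most $ta^2$. As in (3), its laws at any two points of $H_D$ are within total variation distance
$$\tfrac12a\sqrt t\,\operatorname{diam}H_D=\tfrac12.$$
Consequently,
$$\mathbb P_1(A_1\ge gt/2)+\mathbb P_2(A_2\ge gt/2)\ge\mathbb P_1(A_1\ge gt/2)+\mathbb P_2(A_1<gt/2)\ge\tfrac12.$$
The hypothesis of (7) holds for some $j$ with $u=gt/2$. This proves $\mathsf R^{\rm seq}\ge r_*+c_0D^{-2}$.

**7. Return to protocols.** Fix $D$ large enough that $\mathsf R^{\rm full}_{[2]}<\mathsf R^{\rm seq}$. Theorem 1(b) supplies two-visit protocols whose limiting maximum risk is below $\mathsf R^{\rm seq}$.

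With $n'=\lfloor(1+\zeta)n\rfloor$ subjects, the local parameter becomes $h\sqrt{n'/n}$. Apply Theorem 1(a) on a ball containing these points, and then apply (3). Every sequence of sequential protocols has lower limiting maximum risk at least $\mathsf R^{\rm seq}-C_D\zeta$, where $C_D$ depends on $D$. Choose $\zeta$ small enough. ∎

### Proof of Lemma 1

**1.** Given the records, the transcript density is a product of one factor per subject. Integrating over independent records shows that the likelihood ratio is $\prod_iP_{\theta_0+h/\sqrt n}\,\ell_{i,T}$.

Suppose subject $i$ speaks at stage $t$. Under the null, the message has conditional density $P_0(\ell_{i,t-1}q_t)$, and
$$\ell_{i,t}=\frac{\ell_{i,t-1}q_t}{P_0(\ell_{i,t-1}q_t)}.$$
Hence $\ell_{i,t}(x)$ has conditional mean $\ell_{i,t-1}(x)$. No other subject's factor changes, and $e^{-\varepsilon}\le\ell_{i,t}\le e^\varepsilon$. This proves the martingale assertion. Taking all but one or two of the $\mu_i$ equal to $P_0$ gives the particular cases.

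**2.** Let $\chi=P_{\theta_0+h/\sqrt n}-P_0-n^{-1/2}(h^\top s)P_0$. It has total mass zero and norm $o(n^{-1/2})$, uniformly on $H$. The likelihood ratio is $\prod_i(1+y_i)$, where
$$y_i=n^{-1/2}h^\top M(\ell_{i,T})+\chi(\ell_{i,T})=O(n^{-1/2}).$$
Orthogonality gives $\mathbb E_0\big(\sum_i\chi(\ell_{i,T})\big)^2=o(1)$. Deterministically,
$$\sum_iy_i^2=h^\top\hat I_Th+o(1),\qquad\sum_i|y_i|^3=O(n^{-1/2}).$$
Expanding the logarithm completes the proof. ∎

### Proof of Lemma 2

Use as a kernel the conditional law of one null observation given the other. In either direction, its error at $h$ is at most
$$\tfrac12\mathbb E|L_h-L'_h|=\mathbb E(L'_h-L_h)_+.$$
Where the logarithms differ by at most $\zeta$, the integrand is at most $\zeta L'_h$. The remaining event contributes at most $\sqrt{K\zeta}$, by the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 3

Fourier inversion and dominated convergence show that the densities satisfy $\|f_k-f'_k\|_\infty\to0$. For any ball $O$, the total variation distance is at most
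$$\operatorname{vol}(O)\,\|f_k-f_k'\|_\infty+\mathbb P(V_k'\notin O).$$
Tightness finishes the proof. ∎

### Proof of Lemma 4

**1. Optimal faces.** In the trial,
$$M(f)=\big(q(f(x_1)-f(x_0)),\ p(f(x_3)-f(x_2))\big)^\top.$$
By Section 3.3, $J(v)$ is attained on $\mathcal A$. Let $F(v)\subset\mathcal A$ be the face of maximizers. Let $L(v)\subset\mathbb R^4$ be the span of all rays $b_S$ that are active in some member of $F(v)$. It contains the constants.

Call a pair $(v_1,v_2)$ *good* if:

- $c^\top v_1$ and $c^\top v_2$ are nonzero;
- $F(v_1)\cap F(v_2)=\varnothing$;
- some $f\in L(v_1)\cap L(v_2)$ has $M(f)\ne0$.

A good pair proves the lemma. Compactness of $\mathcal A$ and staircase domination give $g>0$. By averaging, choose $\alpha^j\in F(v_j)$ whose active rays span $L(v_j)$, and put $Q^{(j)}=Q_{\alpha^j}$. Write
$$f=\sum_Sk^j_S\,\alpha^j_Sb_S.$$
For small $t>0$, post-process output $S$ to a sign that equals $+1$ with probability $(1+tk_S^j)/2$. For both $j$, the resulting channel is
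$$Q^{(0)}(\pm1\mid x)=\tfrac12\big(1\pm tf(x)\big).$$
Its information is nonzero because $M(f)\ne0$. It remains to find a good pair.

**2. Single-arm channels.** Call $\alpha$ *control-only* if no active pattern separates $x_2$ from $x_3$. Call it *treatment-only* if none separates $x_0$ from $x_1$. We claim that, for $v=(v^0,v^1)\ne0$, the face $F(v)$ cannot contain a member of each kind. Put
$$K_0=(\kappa qv^0)^2\sum_{i=0,1}\frac1{1+\kappa\pi_i},\qquad K_1=(\kappa pv^1)^2\sum_{i=2,3}\frac1{1+\kappa\pi_i}.$$
Four-category randomized response gives
$$J(v)\ge\frac{K_0+K_1}{\kappa+4}>0.$$

Subtract the normalization equations at $x_0$ and $x_1$. The patterns containing $x_0$ but not $x_1$ then have the same total weight as those containing $x_1$ but not $x_0$. Normalization bounds this common weight by $1/(\kappa+2)$. Also, $P_0b_S\ge1+\kappa\pi_i$ when $x_i\in S$.

A control-only channel therefore has information at most $K_0/(\kappa+2)$ in direction $v$. The bound for a treatment-only channel is $K_1/(\kappa+2)$. If both were optimal, then
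$$2J(v)\le\frac{\kappa+4}{\kappa+2}J(v)<2J(v),$$
which proves the claim.

**3. Coordinate directions.** Let $\mathbf e_0=(1,0)$ and $\mathbf e_1=(0,1)$. We claim that every $\alpha\in F(\mathbf e_0)$ is control-only. By symmetry, every member of $F(\mathbf e_1)$ is then treatment-only.

Obtain $Q'$ from $Q_\alpha$ by giving $x_3$ the output law of $x_2$. Obtain $Q''$ by giving $x_2$ the output law of $x_3$. Both are private and have the same control derivatives as $Q_\alpha$. The output probabilities of $Q_\alpha$ are averages of theirs, with weights $1-\mu_1$ and $\mu_1$.

Strict convexity of $y\mapsto1/y$ has two consequences. Both new channels are optimal for $\mathbf e_0$, and no active pattern separates the records in both arms.

An active pattern separating $x_2$ from $x_3$ would therefore treat $x_0$ and $x_1$ alike. Its column would be constant in $Q'$ or in $Q''$. Deleting that column and renormalizing preserves privacy and strictly increases the positive information. This contradicts optimality.

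**4. Binary channels.** Binary randomized response on $\{x_1,x_3\}$ is not optimal when $v^0v^1<0$. Binary randomized response on $\{x_1,x_2\}$ is not optimal when $v^0v^1>0$.

To see this, put $y=v^\top s$. In either case, each of the two blocks contains a record with $y>0$ and a record with $y<0$. For a channel with output $O$,
$$v^\top I(Q)v=\mathbb E\,y(X)^2-\min_k\mathbb E\big(y(X)-k(O)\big)^2.$$
If the channel is optimal, its information is positive, so the minimizing $k$ takes two distinct values.

If their midpoint is nonnegative, take a record with $y<0$ from the block with the larger value. Otherwise take a record with $y>0$ from the block with the smaller value. Moving that record to the other block strictly reduces the squared error for the same $k$. This contradicts optimality.

**5. Directions where the optimum changes.** Along $v(t)=(1-t,t)$, let $t_*$ be the largest $t\in[0,1]$ at which a control-only channel is optimal. It exists by Step 3 and continuity. It is less than one because $J(\mathbf e_1)>0$.

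For $t>t_*$, the face $F(v(t))$ contains a vertex of $\mathcal A$ that is not control-only. There are finitely many vertices, so one such vertex also lies in $F(v(t_*))$. Step 3 now gives $t_*>0$.

Thus some direction with positive coordinate product has an optimal face containing a control-only member and a member that is not control-only. The path $(1-t,-t)$ gives such a direction with negative product. Exchanging the arms gives two corresponding directions for treatment-only channels.

By Step 2, the two directions with positive product are not both proportional to $(1,1)$. We can therefore choose a control direction $v$ and a treatment direction $v'$ whose coordinate products have opposite signs, with $c^\top v\ne0$ and $c^\top v'\ne0$.

**6. One of three pairs is good.** Steps 2 and 3 give
$$F(v)\cap F(\mathbf e_1)=\varnothing,\qquad F(v')\cap F(\mathbf e_0)=\varnothing.$$
Suppose neither $(v,\mathbf e_1)$ nor $(v',\mathbf e_0)$ is good. Each $L(\mathbf e_i)$ contains a function with $M(f)\ne0$. Hence neither $L(v)$ nor $L(v')$ equals $\mathbb R^4$.

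The control-only member of $F(v)$ has an active ray $f_0$ with $M(f_0)$ a nonzero multiple of $\mathbf e_0$. Another member has an active ray whose image has nonzero second coordinate. So $M$ maps $L(v)$ onto $\mathbb R^2$. It follows that $\dim L(v)=3$, and that the kernel of $M$ on $L(v)$ consists of the constants. Likewise, $\dim L(v')=3$.

That control-only member maximizes control information among control-only channels. By Step 3, it belongs to $F(\mathbf e_0)$, so $f_0\in L(\mathbf e_0)$. Since $(v',\mathbf e_0)$ is not good, $f_0\notin L(v')$. Thus $L(v)\cap L(v')$ has dimension two. It contains a nonconstant $f$, for which $M(f)\ne0$.

Finally, suppose $\alpha\in F(v)\cap F(v')$. Its active rays lie in this two-dimensional space. They must then correspond to one pattern and its complement, so $Q_\alpha$ is binary randomized response.

By Step 2, $\alpha$ is neither control-only nor treatment-only. It is therefore one of the two channels in Step 4. Neither can be optimal for two directions whose coordinate products have opposite signs. The faces are disjoint, and $(v,v')$ is good. ∎

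## References

[S] Source manuscript on the exact local asymptotic minimax bound for treatment-effect estimation in a locally private randomized binary trial. Title and authors are not shown in the available copy.

Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. *Econometrica* 93.

Barnes, L. P., Chen, W.-N., and Özgür, A. (2020). Fisher information under local differential privacy. arXiv:2005.10783.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Duchi, J., and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. arXiv:1902.00582.

Ghazi, E., Nasser, J., Calmon, F., and Issa, I. (2026). Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443.

Hirano, K., and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

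Joseph, M., Mao, J., Neel, S., and Roth, A. (2019). The role of interactivity in local differential privacy. arXiv:1904.03564.

Joseph, M., Mao, J., and Roth, A. (2020). Exponential separations in local differential privacy. arXiv:1907.00813.

Kairouz, P., Oh, S., and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research* 17.

Koufogiannis, F., Han, S., and Pappas, G. J. (2016). Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality* 7.

Liu, Y., Chang, X., and Hu, Q. (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics* 24.

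Steinberger, L. (2024). Efficiency in local differential privacy. *Annals of Statistics* 52. arXiv:2301.10600.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
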